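# Sampling Beyond the Discrepancy Barrier: Exact Rates for Noiseless Regression Tree Learning under Bounded Hardy–Krause Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Discrepancy bounds for learning a function of bounded Hardy–Krause variation from $N$ points carry a power of $\log N$ in every dimension $d\ge2$. We show that this factor can be removed completely when $d$ is fixed, the observations are noiseless and the points can be chosen freely. A single sequence, extracted from the Halton sequence, allows recovery in $L^q([0,1]^d)$ with error $O(N^{-1/q})$ for every $1<q<\infty$, and this order is optimal. Under the uniform distribution, the minimax squared risk of trees with $K$ leaves therefore has exact order $K^{-2/d}+1/N$. The proof uses a consequence of the Subspace Theorem, and its constants are ineffective. We also show where logarithms remain necessary. In particular, if the points must be a subsample of a given data set, the worst-case squared risk has exact order $(\log N)/N$ for $d\ge4$.**

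## I. Introduction

The accuracy of a regression tree depends on where the unknown function is observed. In [1], Cervellera, Gaggero and Macciò analyze this dependence for a target $g$ of bounded Hardy–Krause variation. For noiseless data, they bound the excess risk of the empirically best tree with $K$ leaves by $2\bar V D_F(\Sigma_N)$. Here $D_F(\Sigma_N)$ is the $F$-discrepancy of the sample, and $\bar V$ depends on $g$ and $K$. They recommend low-discrepancy sequences, for which they quote the rate $1/N$.

That rate omits logarithmic factors. For uniform $F$, the classical point sets have discrepancy $O((\log N)^{d-1}/N)$ [2], and by Roth's theorem [3] every point set has discrepancy at least $c(\log N)^{(d-1)/2}/N$. The same barrier appears if one interpolates the data by a function $\hat g$ of small variation and applies the Koksma–Hlawka inequality to $(g-\hat g)^2$. It is natural to ask whether the logarithms belong to the learning problem or only to its analysis.

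In approximation theory, this is the endpoint $r=p=1$ of sampling recovery for the mixed smoothness classes $W^r_p$. In [4], nonlinear recovery is shown to improve the logarithmic factors for $1<p<2$ in high dimension. The upper bounds there, and the later ones reviewed in [5], [6], still contain powers of $\log N$. In [5], such powers are proved necessary for the larger Nikol'skii classes. In [7], [8], the exact order of linear recovery of $W^r_p$ in $L^p$ is found for $1<p<\infty$ and $r>\max\{1/p,1/2\}$, and it also contains a power of $\log N$. Noisy observations lead to slower rates [9] and are not considered here.

In this paper we prove that, for noiseless data and freely chosen points, the optimal $L^q$ error on the Hardy–Krause unit ball has order exactly $N^{-1/q}$, for all fixed $d\ge2$ and $1<q<\infty$. To our knowledge this order was not previously determined for any $d\ge2$. For distributions with bounded density, it yields trees $\hat f$ with

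$$R(\hat f)\le(1+\delta)R_K^\circ+O\big(1/(\delta N)\big),\qquad 0<\delta\le1,$$

uniformly in $K$, where $R_K^\circ$ is the smallest risk of a tree with $K$ leaves. These trees are fitted to an interpolant of the data, so the estimator differs from that of [1].

The result depends on the distribution as well as on the function class. For subsamples of an arbitrary data set, we show that a factor $\log\log N$ is unavoidable already in the plane, and that the exact loss is $\log N$ for $d\ge4$.

The points are obtained by keeping the Halton indices that lie in a few residue classes modulo a prime. Halton points meet every box of volume $C/N$ [10], and Bukh and Chao [11] improved the constant by modifying the set of indices. Their work suggested our construction. Here we need more, since many boxes of different shapes must be unable to cancel one another on the sample. We control this by counting paths with the help of $S$-unit equations, an idea used for unit distances in [12].

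Section II introduces the setting and a decomposition of the target. Section III constructs the points, and Section IV derives the rates. Section V shows the limits of the improvement.

## II. Regression Trees and Bounded Variation

Let $X=[0,1]^d$ with $d\ge2$, and let $\lambda$ be Lebesgue measure. Put

$$\|g\|_{HK}=|g(1,\dots,1)|+V_{HK}(g),$$

where $V_{HK}$ is the sum of the Vitali variations on the faces containing $(1,\dots,1)$, as in [1]. Let $\mathcal G$ be the unit ball of this norm. Its members are bounded by 1 and are Borel measurable [13].

Let $\mathcal T_K$ be the set of functions that are constant on the leaves of an axis-parallel binary partition with at most $K$ leaves. For a target $g$ and a distribution $F$, define

$$R(f)=\int(g-f)^2\,dF,\qquad R_K^\circ=\inf_{f\in\mathcal T_K}R(f).$$

A *box* is a set $\prod_i[u_i,v_i)\subset[0,1)^d$. The norms $\|\cdot\|_q$ refer to $\lambda$. Constants $C,c>0$ depend only on $d$ and on the parameters $\eta,p,q,r$ when these are present.

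*Definition 1:* A *step function of mass at most $V$* is a finite sum

$$g(x)=\sum_{a\in(0,1]^d}\mu(a)\prod_{i=1}^d\mathbf 1\{x_i<a_i\},\qquad \sum_a|\mu(a)|\le V.$$

We extend it from $[0,1)^d$ to $X$ by reading $\mathbf 1\{x_i<1\}$ as the constant 1. Each product then has norm one, so $\|g\|_{HK}\le V$.

Conversely, let $\|g\|_{HK}<\infty$. Partition each axis $[0,1)$ into finitely many half-open intervals, and choose a representative in each. On each cell of the resulting grid, replace $g$ by its value at the corresponding representatives. We call the result a *discretization* of $g$. Telescoping in each coordinate from the value at 1 shows that it is a step function of mass at most $\|g\|_{HK}$.

Given observations at finitely many points of $[0,1)^d$, take the grid generated by their coordinates. Let $\hat g$ be an interpolating step function of least mass on this grid. It is the solution of a linear program, over a dictionary of the kind used in [9]. Discretizing $g$ at the left endpoints gives a feasible solution, so $\hat g$ has mass at most $\|g\|_{HK}$. Hence

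$$g-\hat g\ \text{ vanishes on the sample},\qquad \|g-\hat g\|_{HK}\le2\|g\|_{HK}.\tag{1}$$

We next expand a step function $g$ of mass at most 1 in an unbalanced Haar system [14] adapted to it. Let $\nu_i$ be the $i$-th marginal of $|\mu|$, and let $\mathcal P_{i,0}=\{[0,1)\}$. To obtain $\mathcal P_{i,j+1}$ from $\mathcal P_{i,j}$, split each interval whose interior has positive $\nu_i$-mass at a median atom of that mass. Then $\mathcal P_{i,j}$ has at most $2^j$ intervals, and their interiors have mass at most $2^{-j}$ each.

Let $E_{i,j}$ average the variable $x_i$ over the intervals of $\mathcal P_{i,j}$, with respect to length, and put $E_{i,-1}=0$. For $h\in\mathbb N_0^d$ define

$$\Delta_h=\prod_{i=1}^d(E_{i,h_i}-E_{i,h_i-1}),\qquad g_h=\Delta_hg,\qquad |h|=\max_ih_i.$$

The operator $\Delta_h$ is self-adjoint and has norm at most $2^d$ on $L^1$ and $L^\infty$. The boxes of the product partition $\prod_i\mathcal P_{i,h_i}$ are called *$h$-cells*.

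*Lemma 1:* The following hold on $[0,1)^d$.

(a) The function $g_h$ is constant on $h$-cells, and the sum of its absolute values over these cells is at most $2^d$.

(b) $|g_h|\le\min\{1,2^{1-|h|}\}$.

(c) $\big|g-\sum_{|h|\le H}g_h\big|\le d2^{-H}$ for every integer $H\ge0$.

*Proof:* The function $(E_{i,j}-E_{i,j-1})\mathbf 1\{x_i<a_i\}$ is bounded by 1. For $j\ge1$, it vanishes except on the interval of $\mathcal P_{i,j-1}$, if any, whose interior contains $a_i$. That interval has at most two children. Taking products and summing against $\mu$ gives (a) and $|g_h|\le1$.

If $h_i\ge1$, the terms contributing to $g_h(x)$ have $a_i$ in the interior of a single interval of $\mathcal P_{i,h_i-1}$. Their mass is at most $2^{1-h_i}$, which gives (b).

The sum in (c) equals $\prod_iE_{i,H}\,g$. The oscillation of $g$ on an $(H,\dots,H)$-cell is at most $d2^{-H}$, and (c) follows. ∎

## III. Construction of the Sampling Points

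By Lemma 1, the part of $g$ visible at height $t$ is described by roughly $1/t$ boxes, with little overlap. We therefore construct a weighted sample that measures intersections of two unions of boxes accurately.

### A. Thinning the Halton sequence

Let $b_1=2,b_2,\dots,b_d$ be the first $d$ primes, and let $z_0,z_1,\dots$ be the Halton sequence in these bases. An *elementary box* has the form

$$E=\prod_i[c_ib_i^{-j_i},(c_i+1)b_i^{-j_i}),$$

with nonnegative integers $c_i,j_i$. Its *modulus* is $D=\prod_ib_i^{j_i}=1/\lambda(E)$, and the modulus determines the shape. By the Chinese remainder theorem, the indices $n$ with $z_n\in E$ form one residue class modulo $D$ [2]. A nonempty intersection of two elementary boxes is elementary.

Fix $0<\eta<1$ and an integer $m\ge2$, and put

$$\gamma=\frac{\eta}{d+4},\qquad \varepsilon=m^{-\gamma},\qquad S=\lceil m^{4\gamma}\rceil.$$

Let $Q$ be the least prime larger than $\max\{m^6,b_d\}$, and write $e(u)=e^{2\pi\mathrm iu}$. Draw $S$ independent uniform residues modulo $Q$, and let $\alpha$ be their empirical distribution. By Hoeffding's inequality and a union bound, we can fix an outcome such that

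$$\max_{c\not\equiv0}\Big|\sum_{y\bmod Q}\alpha(y)e(cy/Q)\Big|\le\theta:=2\sqrt{\frac{\log(5Q)}S}.\tag{2}$$

We regard $\alpha$ as a $Q$-periodic function on $\mathbb Z$.

For an integer $L\ge1$, put $M=QL$ and $\omega(n)=(1-|n-M|/M)_+$. Define the measures

$$\sigma=\frac1L\sum_{0\le n<2M}\alpha(n)\omega(n)\,\delta_{z_n},\qquad \sigma_0=\frac1M\sum_{0\le n<2M}\omega(n)\,\delta_{z_n}.$$

The measure $\sigma$ is carried by at most $2LS$ points. The weights, and the measure $\sigma_0$, are used only in the proofs.

The triangular function $\omega$ has integral $M$ and total variation 2. Its sum over a residue class modulo $D$ therefore differs from $M/D$ by at most 2. Applying this with moduli $QD$ and $D$ gives, for every elementary box $E$,

$$|\sigma(E)-\lambda(E)|\le\frac2L,\qquad |\sigma_0(E)-\lambda(E)|\le\frac2{QL}.\tag{3}$$

Call an elementary box *regular* if its modulus lies in $(L/2,L]$.

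*Lemma 2:* Every box $B$ contains a possibly empty disjoint union $B_0$ of regular boxes such that

$$|\sigma(B)-\lambda(B)|+(\sigma+\lambda)(B\setminus B_0)\le C\varepsilon\lambda(B)+C\varepsilon^{-d}/L.$$

*Proof:* Let $l_i$ be the side lengths of $B$, and choose $j_i$ with $\varepsilon l_i/b_i<b_i^{-j_i}\le\varepsilon l_i$. Among the elementary boxes of this shape, let $B^-$ be the union of those contained in $B$, and $B^+$ the union of those meeting $B$. Then $B^+$ consists of at most $C\varepsilon^{-d}$ elementary boxes, and $\lambda(B^+\setminus B^-)\le C\varepsilon\lambda(B)$. By (3), the stated bound holds with $B^-$ in place of $B_0$.

If their modulus is at most $L$, halve the boxes of $B^-$ in the first coordinate until they are regular, and take $B_0=B^-$. Otherwise $(\sigma+\lambda)(B^+)\le C\varepsilon^{-d}/L$, and we take $B_0=\emptyset$. ∎

### B. Boxes of two shapes

The next estimate combines a van der Corput shift with the usual spectral mixing argument.

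*Lemma 3:* Let $V$ be a union of elementary boxes of modulus $D\le L$, and $V'$ a union of elementary boxes of modulus $D'\le L$. Then

$$|\sigma(V\cap V')-\sigma_0(V\cap V')|\le5\theta\sqrt{\lambda(V)\lambda(V')}.$$

*Proof:* Extend $f(n)=\mathbf 1\{z_n\in V\}$ to a $D$-periodic function on $\mathbb Z$. Its mean is $\lambda(V)$. Define $f'$ in the same way from $V'$, and put $\xi=\alpha-1/Q$. The quantity to be bounded is $|\Phi|/L$, where

$$\Phi=\sum_{n\in\mathbb Z}\omega(n)\xi(n)f(n)f'(n).$$

Shift $n$ by $sD+s'D'$ and sum over $0\le s,s'<Q$. By periodicity,

$$Q^2\Phi=\sum_{|n|<2M}\ \sum_{s,s'}(\omega\xi)(n+sD+s'D')\,f(n+s'D')\,f'(n+sD).$$

Fix $n$. Since $D$ and $D'$ are invertible modulo $Q$, the matrix $\big(\xi(n+sD+s'D')\big)_{s,s'}$ is a circulant up to permutations of rows and columns. By (2), its operator norm is at most $\theta$.

Moreover, $\omega(n)=\int_0^1e(u(n-M))\,k_M(u)\,du$, where the Fejér kernel $k_M$ is a probability density. Multiplying the entries by $\omega(n+sD+s'D')$ thus amounts to averaging left and right multiplications by diagonal unitary matrices. The norm remains at most $\theta$.

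Finally,

$$\sum_{|n|<2M}\sum_{s'}f(n+s'D')^2\le Q(4M+D)\lambda(V)\le5QM\lambda(V),$$

and similarly for $f'$. The Cauchy–Schwarz inequality gives $Q^2|\Phi|\le5\theta QM\sqrt{\lambda(V)\lambda(V')}$, as required. ∎

### C. Boxes of many shapes

The number of regular shapes grows with $L$, so Lemma 3 cannot simply be summed over all pairs of shapes. We show that, on average, a box interacts with few shapes.

For a nonzero integer $w$, let $w^*$ be the largest divisor of $|w|$ coprime to $b_1\cdots b_d$. We use the following case of a theorem of Evertse [15, Corollary 1], which rests on the $p$-adic Subspace Theorem.

> For each $n\ge2$, there are only finitely many integer tuples $(w_1,\dots,w_n)$ with greatest common divisor 1, sum zero, no vanishing nonempty proper subsum, and $\prod_sw_s^*\le(\max_s|w_s|)^{1/2}$.

The *height* of a positive rational number is the larger of its numerator and denominator in lowest terms.

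*Lemma 4:* Suppose that $\sum_sc_sD_s=0$, where the sum has at most $n$ terms, the $D_s$ are moduli, and the $c_s$ are integers with $1\le|c_s|\le W$. Then for every $s$ there is $s'\ne s$ such that $D_s/D_{s'}$ has height at most $C(n,d)W^{2n+1}$.

*Proof:* Partition the sum into minimal vanishing subsums, and take the one containing the term $s$. It contains another term $s'$. Divide its terms by their greatest common divisor to obtain integers $w_j$. Each $w_j^*$ divides $c_j$, so $\prod_jw_j^*\le W^n$.

By Evertse's theorem, either $\max_j|w_j|\le W^{2n}$ or the tuple belongs to a finite set depending only on $n$ and $d$. In both cases $\max_j|w_j|\le C(n,d)W^{2n}$. It remains to write $D_s/D_{s'}=w_sc_{s'}/(w_{s'}c_s)$. ∎

Let $\mathcal E$ and $\mathcal E'$ each be a family of pairwise disjoint regular boxes, and let $T=|\mathcal E|+|\mathcal E'|$. We refer to their members as left and right boxes. A left box and a right box are *linked* if their intersection contains a point $z_n$ with $0\le n<2M$. Let $\tau(E)$ be the number of distinct moduli among the boxes linked to $E$.

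*Lemma 5:* For every integer $r\ge1$,

$$\sum_{E\in\mathcal E}\tau(E)\le C(\log Q)^{2d}\,T^{1+1/r}.$$

By symmetry, the same bound holds for $\mathcal E'$.

*Proof:* Call two moduli *near* if their ratio has height at most $C(4r,d)(4Q)^{8r+1}$. Every modulus is near at most $Y$ moduli, itself included, for some integer $Y\le C(\log Q)^d$. Let $\Theta$ be the sum to be bounded. We may assume $\Theta>YT$.

For each left box $E$, and each modulus counted by $\tau(E)$ that is not near the modulus of $E$, keep one link to a right box of that modulus. Label the link by an index $n<2M$ with $z_n$ in the intersection. This gives a bipartite graph with at least $\Theta-YT$ edges, in which the neighbors of each left vertex have distinct moduli.

Mark each modulus independently with probability $1/(2Y)$. Keep an edge if its right modulus is marked and no modulus near its left modulus is marked. Each edge survives with probability at least $1/(4Y)$, so some outcome keeps at least $(\Theta-YT)/(4Y)$ edges. Repeatedly deleting vertices of small degree, we obtain a nonempty subgraph of minimum degree at least

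$$\kappa=\frac{\Theta-YT}{4YT}.$$

In this subgraph, no left modulus is near any right modulus.

We claim that $\kappa\le2rYT^{1/r}$. We may assume $\kappa\ge2rY$. Fix a left vertex $E_0$, and build walks

$$E_0,E_1',E_1,\dots,E_r',E_r$$

as follows. Choose $E_j'$ so that its modulus is not near those of $E_1',\dots,E_{j-1}'$. There are at least $\kappa-(r-1)Y\ge\kappa/2$ choices. Then fix one neighbor $E_j\ne E_{j-1}$ of $E_j'$. This produces at least $(\kappa/2)^r$ walks, with pairwise distinct sequences of right moduli.

Two such walks with the same endpoint form a closed walk with $4r$ edges. At a vertex of modulus $D$, the labels of the two consecutive edges differ by $cD$, where $|c|<2M/D<4Q$. These differences sum to zero around the closed walk. At $E_j'$ the difference is nonzero, because $E_{j-1}$ and $E_j$ are disjoint.

Discard the zero terms and apply Lemma 4. The modulus of each right vertex of the first walk is near the modulus at another position of the closed walk. That position cannot be a left vertex, nor a right vertex of the first walk. It is therefore a right vertex of the second walk.

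Fixing the second walk, we see that at most $(rY)^r$ of our walks share any endpoint. Hence $(\kappa/2)^r\le T(rY)^r$, which proves the claim. It follows that $\Theta\le YT+8rY^2T^{1+1/r}$. ∎

*Theorem 1:* Let $0<\eta<1$ and $\gamma=\eta/(d+4)$. For every integer $m\ge2$ and real $N>0$, there are a set $P_{m,N}$ of at most $N$ Halton points, increasing with $N$, and a nonnegative measure $\sigma$ on it with the following property. If $1\le k\le m$ and each of $U,U'$ is a union of at most $k$ disjoint boxes, then

$$|\sigma(U\cap U')-\lambda(U\cap U')|\le Cm^{-\gamma}\big(\lambda(U)+\lambda(U')\big)+\frac{Ckm^\eta}N.\tag{4}$$

*Proof:* Take $L=\lfloor N/(2S)\rfloor$ and

$$P_{m,N}=\{z_n:0\le n<2QL,\ \alpha(n)>0\}.$$

These sets increase with $N$, since $Q$ and $\alpha$ do not depend on $N$. If $L=0$, then $m^\eta/N\ge1/4$ and the zero measure satisfies (4). Otherwise take the measure $\sigma$ defined above, and note that $\varepsilon^{-d}/L\le Cm^\eta/N$. Write $v=\lambda(U)+\lambda(U')$.

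Suppose first that $v\ge m^3/L$. The set $U\cap U'$ is a disjoint union of at most $m^2$ boxes. By Lemma 2, the error is at most $C\varepsilon v+Cm^2\varepsilon^{-d}/L$. This is at most $C\varepsilon v$, because $\varepsilon^{-d-1}\le m$.

Now suppose that $v<m^3/L$. Replace each box $B$ of $U$ and $U'$ by the set $B_0$ of Lemma 2, obtaining $U_0$ and $U_0'$. This changes the $\sigma$-measure and the $\lambda$-measure of the intersection by at most $C\varepsilon v+Ck\varepsilon^{-d}/L$. The sets $U_0,U_0'$ consist of families $\mathcal E,\mathcal E'$ of regular boxes, with $T\le Lv<m^3$ members in total. By (3),

$$|\sigma_0(U_0\cap U_0')-\lambda(U_0\cap U_0')|\le\frac{2T^2}{QL}\le\frac2L.$$

It remains to compare $\sigma$ with $\sigma_0$. For moduli $D,D'$, let $V_{DD'}$ be the union of the left boxes of modulus $D$ that are linked to a right box of modulus $D'$. Let $V'_{DD'}$ be the union of the right boxes of modulus $D'$ that are linked to a left box of modulus $D$.

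On the points $z_n$ with $n<2M$, the sets $V_{DD'}\cap V'_{DD'}$ partition $U_0\cap U_0'$. Regular boxes have volume less than $2/L$, so Lemmas 3 and 5 give

$$
\begin{aligned}
|\sigma(U_0\cap U_0')-\sigma_0(U_0\cap U_0')|
&\le\frac{5\theta}2\sum_{D,D'}\big(\lambda(V_{DD'})+\lambda(V'_{DD'})\big)\\
&\le\frac{5\theta}L\Big(\sum_{E\in\mathcal E}\tau(E)+\sum_{E'\in\mathcal E'}\tau(E')\Big)\\
&\le C\theta(\log m)^{2d}m^{3/r}\,v.
\end{aligned}
$$

Take $r=\lceil6/\gamma\rceil$. Since $\theta\le Cm^{-2\gamma}\sqrt{\log m}$, the last expression is at most $Cm^{-\gamma}v$. ∎

We record two consequences. First, taking $U=U'$ to be a single box shows that, for $f=\sum_jc_j\mathbf 1_{B_j}$ with any finite number of disjoint boxes,

$$\int|f|\,d\sigma\le C\|f\|_1+\frac{Cm^\eta}N\sum_j|c_j|.\tag{5}$$

Second, let $f,f'$ be two such functions with at most $m$ boxes each, and with $|f|\le b$ and $|f'|\le b'$. Write $f=\int_0^b(\mathbf 1\{f>s\}-\mathbf 1\{f<-s\})\,ds$, and similarly for $f'$. Integrating (4) gives

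$$\Big|\int ff'\,d(\sigma-\lambda)\Big|\le Cm^{-\gamma}\big(b'\|f\|_1+b\|f'\|_1\big)+\frac{Cbb'm^{1+\eta}}N.\tag{6}$$

## IV. Convergence Analysis

Fix $1<p\le2$, and choose $\eta=(p-1)/(p+3)$, so that $(1+3\eta)/(1-\eta)=p$. For real $N>0$ put

$$N_\ell=\frac N{2\ell^2},\qquad P^{(p)}(N)=\bigcup_{\ell\ge1}P_{2^\ell,N_\ell}.$$

This set has at most $N$ points and increases with $N$.

*Lemma 6:* If a step function $g$ of mass at most 1 vanishes on $P^{(p)}(N)$, then

$$\Gamma:=\sup_h\ \sup_{t>0}\ t^p\lambda\{|g_h|>t\}\le C/N.$$

*Proof:* Lemma 1(b) gives $\Gamma\le1$, and we may assume $\Gamma>0$. Choose $h$ and $t\in(0,1)$ such that the measure $\Lambda$ of $G=\{|g_h|>t\}$ satisfies $t^p\Lambda\ge\Gamma/2$. Integrating the tails gives, for all $h'$ and $s>0$,

$$\int_{\{|g_{h'}|>s\}}|g_{h'}|\,d\lambda\le\frac p{p-1}\Gamma s^{1-p}\le Ct\Lambda\,(t/s)^{p-1}.\tag{7}$$

Consider the test function $\varphi=\Delta_h(\mathbf 1_G\operatorname{sign}g_h)$. It satisfies

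$$\int\varphi g\,d\lambda=\int_G|g_h|\,d\lambda\ge t\Lambda,\qquad|\varphi|\le2^d,\qquad\|\varphi\|_1\le2^d\Lambda.$$

By Lemma 1(a), $G$ consists of at most $2^d/t$ $h$-cells. Since each interval has at most one sibling, $\varphi$ is nonzero on at most $4^d/t$ $h$-cells, and it is constant on each.

Let $A\ge4^d$ be a constant to be chosen below. Let $m=2^\ell$ be the least power of two with $m^{1-\eta}\ge A/t$, and put $\rho=m^{\gamma/2}$ and $J=(\ell+1)^d$. Then $m\ge A$ and $\rho/t\le m/A$. Let $\sigma$ be the measure of Theorem 1 on $P_{m,N_\ell}$. Since $g$ vanishes there,

$$t\Lambda\le\Big|\int\varphi g\,d(\sigma-\lambda)\Big|.\tag{8}$$

Split each of the $J$ functions $g_{h'}$ with $|h'|\le\ell$ into three parts, according as its absolute value lies in $[0,t/\rho]$, $(t/\rho,\rho t]$ or $(\rho t,\infty)$. We bound their contributions to (8).

*Small values.* By Lemma 1(c), the sum of all the small parts and of the remainder $g-\sum_{|h'|\le\ell}g_{h'}$ is bounded by $Jt/\rho+d/m\le CJt/\rho$. Applying (5) to $\varphi$, its contribution is at most

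$$CJ\frac t\rho\Big(\Lambda+\frac{m^{1+\eta}}{N_\ell}\Big).$$

*Intermediate values.* Each intermediate part is nonzero on at most $2^d\rho/t\le m$ cells. It is bounded by $\rho t$, and by (7) its $L^1$ norm is at most $C\rho t\Lambda$. By (6), and since $m^{-\gamma}\rho=1/\rho$, these parts contribute at most

$$CJ\Big(\frac{t\Lambda}\rho+\frac{\rho t\,m^{1+\eta}}{N_\ell}\Big).$$

*Large values.* By (7), each large part has $L^1$ norm at most $Ct\Lambda\rho^{1-p}$. By Lemma 1(a), the sum of its absolute cell values is at most $2^d$. Using (5) and $|\varphi|\le2^d$, these parts contribute at most

$$CJ\Big(t\Lambda\rho^{1-p}+\frac{m^\eta}{N_\ell}\Big).$$

Add the three bounds and divide by $t$. Since $p\le2$, $\rho\le m^\eta$ and $tm\ge1$, we obtain

$$\Lambda\le C_1J\rho^{1-p}\Lambda+C_1J\,\frac{m^{1+2\eta}}{N_\ell},$$

where $C_1$ does not depend on $A$. Now $J\rho^{1-p}\to0$ as $m\to\infty$. Choose $A$ so that $C_1J\rho^{1-p}\le1/2$ for all $m\ge A$. Then

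$$\Lambda\le\frac{C\ell^2(\ell+1)^dm^{1+2\eta}}N\le\frac{Cm^{1+3\eta}}N\le\frac{Ct^{-p}}N,$$

because $m\le2(A/t)^{1/(1-\eta)}$. Hence $\Gamma\le2t^p\Lambda\le C/N$. ∎

*Theorem 2:* For every $d\ge2$ there is a sequence $x_1,x_2,\dots$ of Halton points with the following property. For all $1<q<\infty$ and $N\ge1$, the interpolant $\hat g$ of the exact values $g(x_1),\dots,g(x_N)$ satisfies

$$\|g-\hat g\|_q\le C\,\|g\|_{HK}\,N^{-1/q}.\tag{9}$$

Conversely, for any $N$ points and any estimator based on the values at those points, the worst-case $L^q$ error over $\mathcal G$ is at least $\frac12(N+1)^{-1/q}$.

*Proof:* Fix $1<p\le2$ with $p<q$. Let $g$ first be a step function of mass at most 1 that vanishes on $P^{(p)}(N)$. By Lemma 6 and Lemma 1(b),

$$\|g_h\|_q^q\le\frac CN\int_0^{2^{1-|h|}}t^{q-p-1}\,dt\le\frac CN\,2^{-(q-p)|h|}.$$

By Lemma 1(c) and the triangle inequality, $\|g\|_q\le\sum_h\|g_h\|_q\le CN^{-1/q}$.

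Next let $g\in\mathcal G$ be any function vanishing on $P^{(p)}(N)$. Choose a grid in which each coordinate of a sample point is the left endpoint of an interval of length at most $\zeta$. Use that endpoint as the representative of this interval. In all other intervals, choose independent uniform representatives.

The resulting discretization $\tilde g$ has mass at most 1 and vanishes on the sample. Moreover,

$$\mathbb E\|\tilde g\|_q^q\ge\|g\|_q^q-dN\zeta.$$

Letting $\zeta\to0$ gives $\|g\|_q\le CN^{-1/q}$.

To treat all $q$ with one sequence, put

$$P(N)=\bigcup_{j\ge1}P^{(1+1/j)}(2^{-j}N).$$

These sets increase with $N$, and $|P(N)|\le N$. List the points of $P(1),P(2),\dots$ in order of first appearance. The first $N$ entries then contain $P(N)$. Given $q$, fix $j$ with $1+1/j<q$ and apply the preceding bound to $g-\hat g$, using (1). This proves (9).

For the converse, divide $[0,1)$ into $N+1$ equal intervals. One of them contains the first coordinate of no sample point. If $B$ is the corresponding slab, the targets $\pm\frac12\mathbf 1_B$ belong to $\mathcal G$ and produce the same data. One of them is estimated with error at least $\frac12(N+1)^{-1/q}$. ∎

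We now pass to trees. Let $\hat f\in\mathcal T_K$ be any tree whose $L^2(F)$ distance from $\hat g$ is within $\|\hat g\|_{HK}N^{-1/2}$ of the infimum over $\mathcal T_K$. This choice uses $F$ and the $N$ observations only.

*Theorem 3:* Suppose that the observations are noiseless and that $F$ has a density bounded by $\beta$. With the points of Theorem 2, for all $K,N\ge1$ and $0<\delta\le1$,

$$R(\hat f)\le(1+\delta)R_K^\circ+\frac{C\beta\|g\|_{HK}^2}{\delta N}.\tag{10}$$

If $F=\lambda$, the minimax risk over $\mathcal G$, among all choices of $N$ points and all estimators with values in $\mathcal T_K$, lies between $c(K^{-2/d}+1/N)$ and $C(K^{-2/d}+1/N)$.

*Proof:* The triangle inequality, (9) and $\beta\ge1$ give

$$\sqrt{R(\hat f)}\le\sqrt{R_K^\circ}+2\|g-\hat g\|_{L^2(F)}+\|g\|_{HK}N^{-1/2}\le\sqrt{R_K^\circ}+C\|g\|_{HK}\sqrt{\beta/N}.$$

Squaring yields (10).

Let $F=\lambda$ and $g\in\mathcal G$. Apply Lemma 1(c) to $\hat g$ with $H=\lfloor d^{-1}\log_2K\rfloor$. The $(H,\dots,H)$-cells are the leaves of a tree with at most $K$ leaves, so $\hat g$ is within $2dK^{-1/d}$ of $\mathcal T_K$. Together with (9), this gives the upper bound.

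The lower bound $c/N$ is in Theorem 2. For the other term, take $g=(x_1+\dots+x_d)/(2d)\in\mathcal G$. On a leaf with sides $l_i$ and volume $v$, the squared error of any constant is at least

$$\frac{v\sum_il_i^2}{48d^2}\ge\frac{v^{1+2/d}}{48d}.$$

By convexity, the sum over the leaves is at least $K^{-2/d}/(48d)$. ∎

## V. On the Limits of the Improvement

### A. The excess risk and the case $q=1$

The factor $1+\delta$ in (10) cannot be replaced by 1. In this sense a Roth-type logarithm is necessary in the excess risk bound of [1]. The proof uses the standard test function derived from Roth's method; compare [3] and [5, Sec. 4].

*Proposition 1:* Let $F=\lambda$ and $N\ge2$. For any $N$ points and any estimator with values in $\mathcal T_2$, some $g\in\mathcal G$ has excess risk at least $c(\log N)^{(d-1)/2}/N$. The same lower bound holds for the worst-case $L^1$ error of an arbitrary estimator.

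*Proof:* Let $n\ge d$ be minimal with $2^n\ge8N$, and put $Z=\{x_1\ge1/2,\ x_2<1/2\}$. There are $J=\binom{n-1}{d-1}$ dyadic shapes of volume $2^{-n}$ with all sides at most $1/2$. For each shape, at least $2^{n-3}$ dyadic boxes in $Z$ contain no sample point.

On each such box $\prod_iI_i$, take the function $\prod_i\operatorname{dist}(x_i,\mathbb R\setminus I_i)$. Let $\psi$ be $J^{-1/2}$ times the sum of these functions. The mixed derivatives of the summands are orthogonal Haar functions, so the mixed derivative of $\psi$ has $L^2$ norm at most 1. Since $\psi$ vanishes on the boundary of $X$, it belongs to $\mathcal G$. It also vanishes on the sample, and

$$\int\psi\,d\lambda\ge J^{1/2}\,2^{n-3}\,4^{-d-n}\ge c(\log N)^{(d-1)/2}/N.$$

The targets $\pm\psi$ prove the $L^1$ statement.

Now put $g_0=\mathbf 1\{x_1\ge1/2\}+\mathbf 1\{x_2\ge1/2\}$, and let $R_\pm$ be the risks for the targets $g_0\pm\psi$. These targets give the same data. Every $f\in\mathcal T_2$ depends on one coordinate, so $\|g_0-f\|_2^2\ge1/4$ and

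$$R_+(f)+R_-(f)\ge\tfrac12+2\|\psi\|_2^2.$$

The trees $f_i=\frac12+\mathbf 1\{x_i\ge1/2\}$, $i=1,2$, satisfy $f_1-f_2=1$ on $Z$. Hence

$$R_+(f_1)+R_-(f_2)=\tfrac12+2\|\psi\|_2^2-2\int\psi\,d\lambda.$$

For one of the two targets, the excess risk is therefore at least $\int\psi\,d\lambda$. Both have norm at most 5, and rescaling completes the proof. ∎

### B. Subsampling a given data set

The second application considered in [1] is the choice of a subsample. Let $F$ be uniform on a finite set $\Sigma\subset[0,1)^d$. Consider the minimax squared risk over $\mathcal G$ when at most $N$ points of $\Sigma$ are selected, before any label is seen, and observed without noise. The estimator is arbitrary. Let $s_d(N)$ be the supremum of this risk over $\Sigma$.

An $\epsilon$-*net* for a family of sets is a subset of $\Sigma$ that meets every member of $F$-measure at least $\epsilon$. We use two known results.

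- A family of VC dimension at most $v\ge1$ has $\epsilon$-nets of size at most $C(v/\epsilon)\log(2/\epsilon)$, for $0<\epsilon\le1$ [16].
- For every sufficiently small $\epsilon$, some finite set in $\mathbb R^4$ requires $c\epsilon^{-1}\log(1/\epsilon)$ points in every $\epsilon$-net for axis-parallel boxes. Some finite set in $\mathbb R^2$ requires $c\epsilon^{-1}\log\log(1/\epsilon)$ points [17].

*Theorem 4:* For all sufficiently large $N$,

$$c\,\frac{\log N}N\le s_d(N)\le C\,\frac{\log N}N\qquad(d\ge4),$$

$$c\,\frac{\log\log N}N\le s_d(N)\le C\,\frac{\log N}N\qquad(d=2,3).$$

*Proof:* Embed the examples of [17] in $[0,1)^d$, with $\epsilon=c(\log N)/N$ or $\epsilon=c(\log\log N)/N$ respectively. Every subsample of size $N$ then misses a box $B$ with $F(B)\ge\epsilon$. The targets $\pm2^{-d}\mathbf 1_B$ belong to $\mathcal G$ and give the lower bounds.

For the upper bound, each $g\in\mathcal G$ agrees on $\Sigma$ with a step function of mass at most 1, so we may replace $g$ by that function. Let $t=2^{-\ell}$ with $\ell\ge1$. Apply Lemma 1 with $H=\ell+\lceil\log_2(8d)\rceil$, and discard all cell values of modulus at most $t/(8(H+1)^d)$. This gives a function $g^{(t)}$ within $t/4$ of $g$. It is a linear combination of at most $k_\ell=\lceil C\ell^{2d}2^\ell\rceil$ box indicators, and

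$$\{|g|>t\}\subset\{|g^{(t)}|>t/2\}\subset\{g\ne0\}.$$

Consider the family of all sets of the middle form. On $n$ points, the boxes have at most $(n+1)^{2dk_\ell}$ joint traces. For each of these, the two linear inequalities give at most $(n+1)^{2k_\ell+2}$ traces. The family thus has VC dimension at most $v_\ell=C\ell^{2d+1}2^\ell$.

Choose for this family an $\epsilon_\ell$-net with at most $N/(2\ell^2)$ points, where $\epsilon_\ell=C\ell^2v_\ell(\log N)/N$. The net may be taken empty when $\epsilon_\ell>1$. The union of these nets has at most $N$ points. If $g$ vanishes on it, then $F\{|g|>2^{-\ell}\}\le\epsilon_\ell$ for every $\ell$, and so

$$\int g^2\,dF\le\sum_{\ell\ge1}4^{1-\ell}\epsilon_\ell\le C\,\frac{\log N}N.$$

Applying this to $(g-\hat g)/2$ completes the proof. ∎

### C. Standard low-discrepancy points

Small discrepancy does not imply the conclusion of Theorem 2. The following aliasing argument is a digital version of one known for lattices [18].

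Consider a digital net in base 2 with $N=2^n$ points, such as an initial segment of the Sobol' sequence. The first $\lfloor n/2\rfloor+1$ digits of each of two coordinates give more than $n$ linear forms on $\mathbb F_2^n$, so these forms are dependent. Hence there are Walsh functions $w,w'$ of these digits, not both constant, such that $w(x_1)-w'(x_2)$ vanishes on the net.

This difference has Hardy–Krause norm $O(\sqrt N)$, and its absolute value is 2 on half of the cube. Every estimator based on the net therefore has worst-case $L^q$ error at least $cN^{-1/2}$ over $\mathcal G$. For $1<q<2$, this is polynomially worse than (9).

## VI. Conclusions

For noiseless targets of bounded Hardy–Krause variation and freely chosen points, the optimal $L^q$ error has order $N^{-1/q}$ for all $1<q<\infty$. The dimension affects only the constant. Under the uniform distribution, trees with $K$ leaves have minimax risk of order $K^{-2/d}+1/N$. Logarithms remain necessary for $q=1$, for the excess risk of two-leaf trees, and for subsamples of arbitrary data.

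The construction of the points does not use the constants of Evertse's theorem, but the error bounds do, and we make no claim about practical sample sizes. It remains open whether those constants can be made effective, and whether unmodified Halton or Sobol' points attain the squared risk $1/N$. The exact subsampling rate in dimensions two and three is also left open.

## References

[1] C. Cervellera, M. Gaggero, and D. Macciò, "An analysis based on F-discrepancy for sampling in regression tree learning," in *Proc. International Joint Conference on Neural Networks*, Beijing, 2014.

[2] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*. Philadelphia: SIAM, 1992.

[3] K. F. Roth, "On irregularities of distribution," *Mathematika*, vol. 1, pp. 73–79, 1954.

[4] T. Jahn, T. Ullrich, and F. Voigtlaender, "Sampling numbers of smoothness classes via $\ell^1$-minimization," *Journal of Complexity*, vol. 79, 2023.

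[5] A. Gasnikov and V. Temlyakov, "Some lower bounds for optimal sampling recovery of functions with mixed smoothness," arXiv:2412.02797, 2024.

[6] F. Dai and V. Temlyakov, "A survey on sampling recovery," arXiv:2601.08787, 2026.

[7] B. Käßemodel, S. Neumayer, and T. Ullrich, "Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$," arXiv:2612.04302, 2026.

[8] D. Dũng, "Optimal sampling recovery of functions with mixed smoothness," arXiv:2612.06814, 2026.

[9] B. Fang, A. Guntuboyina, and B. Sen, "Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation," *Annals of Statistics*, vol. 49, pp. 769–792, 2021.

[10] G. Rote and R. F. Tichy, "Quasi-Monte-Carlo methods and the dispersion of point sequences," *Mathematical and Computer Modelling*, vol. 23, pp. 9–23, 1996.

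[11] B. Bukh and T.-W. Chao, "Empty axis-parallel boxes," *International Mathematics Research Notices*, 2022.

[12] R. Schwartz, "Using the subspace theorem to bound unit distances," *Moscow Journal of Combinatorics and Number Theory*, vol. 3, 2013.

[13] C. Aistleitner, F. Pausinger, A. M. Svane, and R. F. Tichy, "On functions of bounded variation," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 162, 2017.

[14] M. Girardi and W. Sweldens, "A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces," *Journal of Fourier Analysis and Applications*, vol. 3, 1997.

[15] J.-H. Evertse, "On sums of $S$-units and linear recurrences," *Compositio Mathematica*, vol. 53, pp. 225–244, 1984.

[16] D. Haussler and E. Welzl, "$\epsilon$-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, pp. 127–151, 1987.

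[17] J. Pach and G. Tardos, "Tight lower bounds for the size of epsilon-nets," *Journal of the American Mathematical Society*, vol. 26, pp. 645–658, 2013.

[18] G. Byrenheid, L. Kämmerer, T. Ullrich, and T. Volkmer, "Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness," *Numerische Mathematik*, vol. 136, 2017.
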